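# Sharp Matrix Empirical Bernstein Inequalities from Two Tangent Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two matrix empirical Bernstein theorems of Wang and Ramdas, under the original hypotheses and with no loss in constants. The existing proof rests on Lieb's concavity theorem and the operator monotonicity of the logarithm. We replace both by one computation of the second derivative of the trace exponential. The first inequality comes out with a smaller second-order term. For the fixed-time corollary of the second, we show that the published tuning can miss the claimed sharp limit, and we repair it.

## 1 Introduction

This paper asks how much matrix analysis is needed to build variance-adaptive confidence sets for the mean of bounded random matrices. We begin with the known results and the tools behind them.

### 1.1 Background: Matrix Empirical Bernstein Inequalities via Lieb's Theorem

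Take independent symmetric $d\times d$ matrices $X_1,\dots,X_n$ with spectra in $[0,1]$, each of mean $M$ and variance $V=\mathbb E(X_i-M)^2$. By the matrix Bennett–Bernstein inequality of Tropp (2012a), their average satisfies

$$
\mathbb P\left(\lambda_{\max}(\overline X_n-M)\ge \frac{\log(d/\alpha)}{3n}+\sqrt{\frac{2\|V\|\log(d/\alpha)}{n}}\right)\le\alpha. \tag{1}
$$

An *empirical* Bernstein (EB) inequality replaces this radius by a statistic $D_n$ that can be computed without knowing $V$. It is called *sharp* if

$$
\sqrt n\,D_n\to\sqrt{2\|V\|\log(d/\alpha)}\quad\text{almost surely}. \tag{2}
$$

Wang and Ramdas (2025), henceforth WR, prove two main theorems on this problem. Their Theorem 3.1 inserts a variance estimate into (1), as Audibert et al. (2009) and Maurer and Pontil (2009) did for scalars. Their Theorem 4.2 is a time-uniform bound under martingale dependence. It extends scalar results of Howard et al. (2021) and Waudby-Smith and Ramdas (2023).

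Both proofs depend on the theorem of Lieb (1973) that $P\mapsto\operatorname{tr}\exp(H+\log P)$ is concave on positive definite matrices. So do the related EB inequalities of Kroshnin and Suvorikova (2024) and Martinez-Taboada and Ramdas (2026), and the proof of the matrix Bernstein inequality in the survey of Tropp (2026).

### 1.2 Our Contributions: A Proof by Two Tangent Lines

Lieb's theorem is used to exploit hypotheses of the form $\mathbb Ee^Z\preceq e^C$. In both EB problems, however, the stronger *linear* bound $\mathbb Ee^Z\preceq I+C$ is available. Under that bound, for fixed $A$ and $C$,

$$
\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}\big[e^A\,\mathbb Ee^Z\big]\le\operatorname{tr}\big[e^A(I+C)\big]\le\operatorname{tr}e^{A+C}. \tag{3}
$$

The outer steps are the Golden–Thompson and Klein inequalities. We prove them together in Lemma 2.2, each by comparing a function of one real variable with its tangent line. From (3) we obtain both theorems, which we number as in WR.

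**Proposition 1.1** (Theorem 3.1, in brief). *For even $n$, inequality (1) has a sharp empirical version based on the paired sample variance, with a radius smaller than that of WR.*

**Proposition 1.2** (Theorem 4.2, in brief). *Let $X_i$ have conditional means $M_i$. Let $\widehat X_i\preceq X_i+I$ and $\gamma_i\in(0,1)$ be predictable, and put $\psi_{\mathrm E}(\gamma)=-\log(1-\gamma)-\gamma$. Then*

$$
\operatorname{tr}\exp\sum_{i=1}^n\Big(\gamma_i(X_i-M_i)-\psi_{\mathrm E}(\gamma_i)(X_i-\widehat X_i)^2\Big)
$$

*is a supermartingale, and the time-uniform and stopped EB inequalities of WR follow.*

One further assertion of WR needs a correction. Their Corollary 4.3 chooses particular weights $\gamma_i$ and states that the resulting radius satisfies (2). Its coverage guarantee is correct, but the limit fails even for fair coin flips. Our Corollary 4.3 gives the true limit and restores (2) by changing one exponent in the weights.

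Section 5 compares our proof with earlier ones and credits the ideas it uses.

## 2 Preliminaries

**Notation.** We write $\mathcal S_d$ for the real symmetric $d\times d$ matrices and $\mathcal S_d^{[0,1]}$ for those with spectrum in $[0,1]$. The semidefinite order is $\preceq$ and the spectral norm is $\|\cdot\|$. Scalar functions act on $\mathcal S_d$ through eigenvalues, so $f\le g$ on the spectrum of $Y$ implies $f(Y)\preceq g(Y)$. Recall also that $\operatorname{tr}(PQ)\ge0$ for $P,Q\succeq0$. The words "adapted" and "predictable" refer to a filtration $\{\mathcal F_n\}_{n\ge0}$, and $\mathbb E_n$ denotes $\mathbb E(\cdot\mid\mathcal F_n)$.

**Nonnegative Supermartingales.** Our matrix tail bounds come from the following classical fact.

**Lemma 2.1** (Ville, 1939). *A nonnegative supermartingale $\{L_n\}$ with constant initial value satisfies $\mathbb P(\exists n:L_n\ge c)\le L_0/c$ for every $c>0$.*

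Indeed, if $\sigma$ is the first time that $L_n\ge c$, then $c\,\mathbb P(\sigma\le n)\le\mathbb EL_{\sigma\wedge n}\le L_0$ for every $n$.

**Tangent Lines of the Trace Exponential.** The next lemma contains all the noncommutative analysis in this paper.

**Lemma 2.2** (Klein and Golden–Thompson inequalities). *For $A,B\in\mathcal S_d$,*

$$
\operatorname{tr}\big[e^A(I+B)\big]\le\operatorname{tr}e^{A+B}\le\operatorname{tr}\big[e^Ae^B\big].
$$

*Proof.* Let $K(t)$ be a smooth path in $\mathcal S_d$ and let $f(t)=\operatorname{tr}e^{K(t)}$. Differentiating the exponential series gives

$$
(e^K)'=\sum_{p,q\ge0}\frac{K^pK'K^q}{(p+q+1)!},\qquad\text{hence}\qquad f'=\operatorname{tr}[e^KK'].
$$

At a fixed $t$, choose an orthonormal basis in which $K=\operatorname{diag}(k_1,\dots,k_d)$. The same series gives

$$
f''=\operatorname{tr}[e^KK'']+\sum_{i,j}c_{ij}(K'_{ij})^2,\qquad
c_{ij}=\sum_{p,q\ge0}\frac{k_i^pk_j^q}{(p+q+1)!}=\int_0^1e^{sk_i+(1-s)k_j}\,ds.
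$$

The scalar exponential is positive and convex, so $0\le c_{ij}\le(e^{k_i}+e^{k_j})/2$. Therefore

$$
\operatorname{tr}[e^KK'']\le f''\le\operatorname{tr}\big[e^K\big(K''+(K')^2\big)\big]. \tag{4}
$$

We apply (4) to two paths from $A$ to $A+B$, with $t\in[0,1]$.

First let $K=A+tB$. Then $K''=0$, so $f$ is convex. The tangent bound $f(1)\ge f(0)+f'(0)$ is the left inequality.

Next let $K=A+\log(I+tW)$ with $W=e^B-I$, noting that $I+tW\succ0$. Diagonalizing $W$ shows that $K'=W(I+tW)^{-1}$ and $K''=-(K')^2$. So $f$ is concave, and $f(1)\le f(0)+f'(0)=\operatorname{tr}[e^A(I+W)]$ is the right inequality. ∎

**Supermartingales with Linear Compensators.** We now apply (3) conditionally.

**Lemma 2.3.** *Let $\{Z_n\}$ be adapted and $\{C_n\}$ predictable, both with values in $\mathcal S_d$. Suppose that $e^{Z_n}$ is integrable and $\mathbb E_{n-1}e^{Z_n}\preceq I+C_n$ for all $n\ge1$. Then*

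$$
L_n=\operatorname{tr}\exp\sum_{i=1}^n(Z_i-C_i)
$$

*is a nonnegative supermartingale with $L_0=d$. For any decomposition $\sum_{i\le n}(Z_i-C_i)=S_n-Q_n$ in $\mathcal S_d$ and any $\alpha\in(0,1)$,*

$$
\mathbb P\big(\exists n\ge1:\ \lambda_{\max}(S_n)\ge\log(d/\alpha)+\lambda_{\max}(Q_n)\big)\le\alpha. \tag{5}
$$

*Proof.* The matrix $A=\sum_{i<n}(Z_i-C_i)-C_n$ is $\mathcal F_{n-1}$-measurable. By Lemma 2.2,

$$
\mathbb E_{n-1}L_n=\mathbb E_{n-1}\operatorname{tr}e^{A+Z_n}
\le\operatorname{tr}\big[e^A\,\mathbb E_{n-1}e^{Z_n}\big]
\le\operatorname{tr}\big[e^A(I+C_n)\big]
\le\operatorname{tr}e^{A+C_n}=L_{n-1}.
$$

No integrability of $e^A$ is needed, because the computation is valid on each event $\{\|A\|\le m\}\in\mathcal F_{n-1}$ and these events cover the sample space. Induction gives $\mathbb EL_n\le d$. Finally,

$$
\log L_n\ge\lambda_{\max}(S_n-Q_n)\ge\lambda_{\max}(S_n)-\lambda_{\max}(Q_n),
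$$

so (5) follows from Lemma 2.1. ∎

## 3 First Matrix EB Inequality: Plug-In along One Eigenvector

For even $n$, WR estimate the variance by

$$
V_n^*=\frac1n\sum_{j=1}^{n/2}(X_{2j-1}-X_{2j})^2.
$$

They control $\|V_n^*-V\|$ by a second application of matrix concentration. Only a lower bound on $\|V_n^*\|$ is needed, and for that it suffices to look in one fixed direction.

**Theorem 3.1** (Plug-in matrix EB inequality). *Let $n\ge2$ be even, and let $X_1,\dots,X_n\in\mathcal S_d^{[0,1]}$ be independent, each with mean $M$ and variance $V$. For $\alpha\in(0,1)$, put $\ell_n=\log\frac{nd}{(n-1)\alpha}$ and*

$$
D_n^{(1)}=\frac{\ell_n}{3n}+\sqrt{\frac{2\|V_n^*\|\ell_n}{n}}+\frac{\sqrt{2\ell_n\log(n/\alpha)}}{n}. \tag{6}
$$

*Then $\mathbb P\big(\lambda_{\max}(\overline X_n-M)\ge D_n^{(1)}\big)\le\alpha$. For an i.i.d. sequence, $D_n^{(1)}$ satisfies (2).*

*Proof sketch.* Lemma 2.3 with $Z_i=\theta(X_i-M)$ proves (1). Let $u$ be a unit top eigenvector of $V$. A scalar Chernoff bound for $u^{\mathsf T}V_n^*u$ gives

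$$
\mathbb P\Big(\|V\|^{1/2}>\|V_n^*\|^{1/2}+\sqrt{r/n}\Big)\le e^{-r},\qquad r>0. \tag{7}
$$

We combine these using WR's error probabilities $\alpha(n-1)/n$ and $\alpha/n$. Appendix A.1 gives every step. ∎

The radius of WR has the same first two terms as (6). Its third term is

$$
\Big(1+\sqrt{5/3}\Big)\frac{\sqrt{\ell_n\log(2nd/\alpha)}}{n},
$$

which is larger than ours and is also $o(n^{-1/2})$. Theorem 3.1 therefore implies both their tail bound and their limit.

## 4 Second Matrix EB Inequality: The Linear Compensator Method

Recall that $\psi_{\mathrm E}(\gamma)=-\log(1-\gamma)-\gamma$. The scalar input is an inequality of Fan et al. (2015), which already has the linear form required by Lemma 2.3.

**Lemma 4.1.** *If $y\ge-1$ and $0\le\gamma<1$, then $\exp\big(\gamma y-\psi_{\mathrm E}(\gamma)y^2\big)\le1+\gamma y$.*

*Proof.* We have

$$
\gamma y-\log(1+\gamma y)=\int_0^\gamma\frac{ty^2}{1+ty}\,dt\le\int_0^\gamma\frac{ty^2}{1-t}\,dt=\psi_{\mathrm E}(\gamma)y^2.\qquad∎
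$$

The following is Theorem 4.2 of WR in full. In particular, it assumes no upper bound on the observations and no second moments.

**Theorem 4.2** (Time-uniform and stopped matrix EB inequalities). *Let $\{X_n\}$ be an adapted, integrable sequence in $\mathcal S_d$, and put $M_n=\mathbb E_{n-1}X_n$. Let $\{\widehat X_n\}$ be a predictable, integrable sequence in $\mathcal S_d$ with $\lambda_{\min}(X_n-\widehat X_n)\ge-1$ almost surely. Let $\{\gamma_n\}$ be predictable with values in $(0,1)$. Define*

$$
S_n=\sum_{i=1}^n\gamma_i(X_i-M_i),\qquad Q_n=\sum_{i=1}^n\psi_{\mathrm E}(\gamma_i)(X_i-\widehat X_i)^2.
$$

*Then $\operatorname{tr}\exp(S_n-Q_n)$ is a nonnegative supermartingale.*

*Write $\Gamma_n=\sum_{i\le n}\gamma_i$ and $\overline X_n^\gamma=\Gamma_n^{-1}\sum_{i\le n}\gamma_iX_i$, and define $\overline M_n^\gamma$ likewise. For every $\alpha\in(0,1)$,*

$$
\mathbb P\left(\exists n\ge1:\ \lambda_{\max}\big(\overline X_n^\gamma-\overline M_n^\gamma\big)\ge\frac{\log(d/\alpha)+\lambda_{\max}(Q_n)}{\Gamma_n}\right)\le\alpha. \tag{8}
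$$

*For every stopping time $\tau$, with the event understood on $\{1\le\tau<\infty\}$,*

$$
\mathbb P\left(\lambda_{\max}\big(\overline X_\tau^\gamma-\overline M_\tau^\gamma\big)\ge\frac{\log(d/\alpha)+\lambda_{\max}(Q_\tau)}{\Gamma_\tau}\right)\le\alpha. \tag{9}
$$

*Proof.* Put

$$
Y_n=X_n-\widehat X_n,\qquad Z_n=\gamma_nY_n-\psi_{\mathrm E}(\gamma_n)Y_n^2,\qquad C_n=\gamma_n(M_n-\widehat X_n).
$$

Lemma 4.1, applied to the eigenvalues of $Y_n$, gives $0\preceq e^{Z_n}\preceq I+\gamma_nY_n$. Hence $\|e^{Z_n}\|\le1+\|Y_n\|$ is integrable, and $\mathbb E_{n-1}e^{Z_n}\preceq I+C_n$.

Since $\sum_{i\le n}(Z_i-C_i)=S_n-Q_n$, Lemma 2.3 gives the supermartingale property. Dividing by $\Gamma_n$ inside (5) gives (8). The event in (9) is contained in the event in (8). ∎

We next tune the weights for a fixed sample size. The definitions below are those of WR, except that the floor on the variance estimate carries an exponent $\beta$. Their choice is $\beta=1$.

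**Corollary 4.3** (Fixed-time matrix EB inequality). *Let $\{X_i\}$ be adapted with values in $\mathcal S_d^{[0,1]}$. Suppose that $\mathbb E_{i-1}X_i=M$ and $\mathbb E_{i-1}(X_i-M)^2=V$ for constant matrices $M$ and $V$. Fix $\alpha\in(0,1)$ and $\beta\in(0,1]$, and put $\ell=\log(d/\alpha)$. With $\overline X_0=0$ and $\overline V_0=I/4$, set*

$$
\overline V_k=\frac1k\sum_{i=1}^k(X_i-\overline X_k)^2,\qquad
\gamma_i=\sqrt{\frac{2\ell}{n\max\{\|\overline V_{i-1}\|,\ 5\ell/n^\beta\}}}\quad(1\le i\le n),
$$

$$
D_n^{(2)}=\frac{\ell+\lambda_{\max}\big(\sum_{i=1}^n\psi_{\mathrm E}(\gamma_i)(X_i-\overline X_{i-1})^2\big)}{\gamma_1+\dots+\gamma_n}.
$$

1. *For every $n$, $\ \mathbb P\big(\lambda_{\max}(\overline X_n^\gamma-M)\ge D_n^{(2)}\big)\le\alpha$.*
2. *If $\beta<1$ or $V=0$, then $D_n^{(2)}$ satisfies (2).*
3. *If $\beta=1$ and $V\ne0$, then almost surely $N=\min\{i:X_i\ne X_1\}$ is finite and*

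$$
\sqrt n\,D_n^{(2)}\to\sqrt{\frac{\|V\|}{2\ell}}\left[\ell+\lambda_{\max}\left(\frac{\ell V}{\|V\|}+\psi_{\mathrm E}\big(\sqrt{2/5}\big)(X_N-X_1)^2\right)\right]. \tag{10}
$$

The proof is in Appendix A.2. Taking $\beta=1/2$ gives a sharp, closed-form EB inequality under martingale dependence, as announced in Proposition 1.2 of WR.

To see that $\beta=1$ is not sharp in general, take $d=1$ and i.i.d. Bernoulli$(1/2)$ observations. Then $(X_N-X_1)^2=1$, and (10) exceeds the limit in (2) by the factor $1+\psi_{\mathrm E}(\sqrt{2/5})/(2\ell)$. This is about $1.06$ when $\alpha=0.05$.

The cause is that $\overline V_1=0$, which forces $\gamma_2=\sqrt{2/5}$ for every $n\ge2$. The averaging argument in Appendix A.6 of WR treats the floored variance estimates as if they did not depend on $n$, and so misses the contribution of such weights. None of their finite-sample guarantees is affected.

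## 5 Comparisons

### 5.1 Proofs through Lieb's Theorem

WR deduce Theorem 4.2 from a version of a lemma of Howard et al. (2020), which builds on Tropp's method. That lemma uses Lieb's theorem, conditional Jensen for a function of a matrix, operator monotonicity of the logarithm, and monotonicity of the trace exponential. For Theorem 3.1, they also import Tropp's matrix Bennett inequality and an estimate for the inverse of Bennett's function. Our proof invokes none of these results.

Lieb's theorem now has fairly short proofs. Tropp (2012b) derives it from the joint convexity of quantum relative entropy by a variational formula and partial maximization. Joint convexity follows in turn from the integral formula of Frenkel (2023), for which Yoeli and Gour (2026) give a half-page proof.

Even this route needs Klein's inequality, the left half of Lemma 2.2, to justify the variational formula. We keep that ingredient. The rest of the chain, together with operator monotonicity and Jensen's inequality, is replaced by evaluating (4) along a second path.

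The Lieb-based lemma is more general than Lemma 2.3, since it assumes only $\mathbb E_{n-1}e^{Z_n}\preceq e^{C_n}$. The EB theorems do not need this generality. The proof of Lemma 4.1 in WR reaches $I+C_n$ first and then relaxes it to $e^{C_n}$.

### 5.2 Proofs through the Golden–Thompson Inequality

Ahlswede and Winter (2002) brought the inequality of Golden (1965) and Thompson (1965) into matrix concentration. Oliveira (2009, 2010) kept the compensator inside the exponential and obtained, among other results, a matrix Freedman inequality with larger constants than Tropp's.

The two closest precedents we know for Lemma 2.3 come from other settings. Bacry et al. (2018) use stochastic calculus to construct a trace exponential supermartingale with a linear compensator in continuous time. Steinhardt and Liang (2014) combine Golden–Thompson with convexity in a regret bound for optimistic matrix exponentiated gradient, where a squared prediction error also appears in the exponent. Our observation is that this combination yields the exact supermartingale of WR and the constants in (1).

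Both inequalities in Lemma 2.2 are classical; see Carlen (2010). Bounding a logarithmic mean by an arithmetic mean, as in (4), is also a standard device; see Paulin et al. (2013). Deducing inequalities of Golden–Thompson type from concavity by a tangent argument goes back to Lieb (1973). Here concavity is needed only on the segment from $I$ to $e^B$, whose points commute with each other, and there (4) suffices. We claim no priority for this proof of Golden–Thompson.

### 5.3 Bounds on the Sample Variance

Inequality (7) is a scalar Chernoff bound in the square-root form of Okamoto (1959). Because it is scalar, the averaging device of Hoeffding (1963) applies to it. For even $n$, the classical sample variance

$$
\widehat V_n=\frac1{n(n-1)}\sum_{i<j}(X_i-X_j)^2
$$

is the average of $V_n^*$ over all orderings of the sample. By convexity of the scalar exponential, the Laplace transform bound (11) in Appendix A.1 also holds for $T=n\,u^{\mathsf T}\widehat V_nu$. The rest of the tail argument is unchanged, and $\widehat V_n\to V$ almost surely for i.i.d. data.

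Theorem 3.1 therefore holds with $\widehat V_n$ in place of $V_n^*$. Up to logarithms, this improves the worst-case second-order term $n^{-3/4}$ in Appendix B.3 of WR to $n^{-1}$.

## 6 Summary

The trace exponential is convex along $A+tB$ and concave along $A+\log(I+tW)$, and one second-derivative formula shows both facts. The two tangent lines turn any linear bound on a conditional matrix moment generating function into a supermartingale. Both theorems of Wang and Ramdas then reduce to scalar inequalities. The first is slightly improved, the second is recovered exactly, and its fixed-time form is sharp once the variance floor is adjusted.

## References

- R. Ahlswede and A. Winter (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48, 569–579.
- J.-Y. Audibert, R. Munos and C. Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.* 410, 1876–1902.
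- E. Bacry, S. Gaïffas and J.-F. Muzy (2018). Concentration inequalities for matrix martingales in continuous time. *Probab. Theory Related Fields* 170, 525–553.
- E. Carlen (2010). Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529, 73–140.
- X. Fan, I. Grama and Q. Liu (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* 20, 1–22.
- P. E. Frenkel (2023). Integral formula for quantum relative entropy implies data processing inequality. *Quantum* 7, 1102.
- S. Golden (1965). Lower bounds for the Helmholtz function. *Phys. Rev.* 137, B1127–B1128.
- P. Hall and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surv.* 17, 257–317.
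- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 1055–1080.
- A. Kroshnin and A. Suvorikova (2024). Bernstein-type and Bennett-type inequalities for unbounded matrix martingales. arXiv:2411.07878.
- E. H. Lieb (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* 11, 267–288.
- D. Martinez-Taboada and A. Ramdas (2026). Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278.
- A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- M. Okamoto (1959). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10, 29–35.
- R. I. Oliveira (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.
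- R. I. Oliveira (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* 15, 203–212.
- D. Paulin, L. Mackey and J. A. Tropp (2013). Deriving matrix concentration inequalities from kernel couplings. arXiv:1305.0612.
- J. Steinhardt and P. Liang (2014). Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*.
- C. J. Thompson (1965). Inequality with applications in statistical mechanics. *J. Math. Phys.* 6, 1812–1813.
- J. A. Tropp (2012a). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.
- J. A. Tropp (2012b). From joint convexity of quantum relative entropy to a concavity theorem of Lieb. *Proc. Amer. Math. Soc.* 140, 1757–1760.
- J. A. Tropp (2026). Applied random matrix theory. arXiv:2604.27119.
- J. Ville (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- H. Wang and A. Ramdas (2025). Sharp matrix empirical Bernstein inequalities. *NeurIPS*. arXiv:2411.09516; numbering follows the version of September 2025.
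- I. Waudby-Smith and A. Ramdas (2023). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. Ser. B* 86, 1–27.
- G. Yoeli and G. Gour (2026). A half-page proof of Frenkel's integral formula. arXiv:2612.06196.

## A Additional Proofs

Throughout the appendix, $v=\|V\|$.

### A.1 Proof of Theorem 3.1

If $v=0$, then $X_i=M$ almost surely and every claim is immediate. Assume $v>0$.

*Proof of (1).* Let $s>0$, and define $\theta\in(0,3)$ by $1/\theta=s+1/3$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, every $x\in[-1,1]$ satisfies

$$
e^{\theta x}\le1+\theta x+\frac{\theta^2x^2}{2(1-\theta/3)}=1+\theta x+\frac{\theta x^2}{2s}.
$$

The spectrum of $X_i-M$ lies in $[-1,1]$. So Lemma 2.3 applies, in the natural filtration, with $Z_i=\theta(X_i-M)$ and $C_i=\theta V/(2s)$ for $i\le n$, and zeros afterwards.

Take $S_n=\sum_{i\le n} Z_i$ and $Q_n=\sum_{i\le n} C_i$ in (5), and divide by $n\theta$. This gives

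$$
\mathbb P\left(\lambda_{\max}(\overline X_n-M)\ge\Big(\frac13+s\Big)\frac{\log(d/\alpha)}{n}+\frac v{2s}\right)\le\alpha.
$$

The choice $s=\sqrt{nv/(2\log(d/\alpha))}$ gives (1).

*Proof of (7).* Fix a unit vector $u$ with $Vu=vu$. The variables $w_j=u^{\mathsf T}(X_{2j-1}-X_{2j})^2u$ are independent, lie in $[0,1]$, and have mean $2v$. Their sum $T=n\,u^{\mathsf T}V_n^*u$ has mean $\mu=nv$ and satisfies $T\le n\|V_n^*\|$.

For $\eta>0$ and $w\in[0,1]$,

$$
e^{-\eta w}\le\frac1{1+\eta w}\le1-\frac{\eta w}{1+\eta}.
$$

Independence and $1-x\le e^{-x}$ therefore give

$$
\mathbb Ee^{-\eta T}\le\exp\Big(-\frac{\eta\mu}{1+\eta}\Big). \tag{11}
$$

If $\mu\le r$, the event in (7) is empty. Otherwise it implies $T<t$, where $t=(\sqrt\mu-\sqrt r)^2\in(0,\mu)$. Markov's inequality with $1+\eta=\sqrt{\mu/t}$ gives

$$
\mathbb P(T\le t)\le\exp\Big(\eta t-\frac{\eta\mu}{1+\eta}\Big)=\exp\big(-(\sqrt\mu-\sqrt t)^2\big)=e^{-r}.
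$$

*Conclusion.* Apply (1) at level $\alpha(n-1)/n$, and (7) with $r=\log(n/\alpha)$. With probability at least $1-\alpha$,

$$
\lambda_{\max}(\overline X_n-M)<\frac{\ell_n}{3n}+\sqrt{\frac{2\ell_n}{n}}\left(\|V_n^*\|^{1/2}+\sqrt{\frac{\log(n/\alpha)}n}\right)=D_n^{(1)}.
$$

For i.i.d. data, $V_n^*\to V$ almost surely by the strong law of large numbers. Also $\ell_n\to\log(d/\alpha)$, and the first and third terms of (6) are $o(n^{-1/2})$. This proves (2). ∎

### A.2 Proof of Corollary 4.3

Put $Y_i=X_i-\overline X_{i-1}$, so that $-I\preceq Y_i\preceq I$. For fixed $n$, the weights are predictable and satisfy

$$
0<\gamma_i\le\kappa_n:=\sqrt{2/5}\;n^{(\beta-1)/2}<1.
$$

Part 1 is thus Theorem 4.2 with $\widehat X_i=\overline X_{i-1}$ and $\tau=n$. For the limits, note that $\gamma_1\le\sqrt{8\ell/n}\to0$.

*The case $v=0$.* Almost surely all $X_i$ equal $M$. For $i\ge2$ we then have $Y_i=0$ and $\gamma_i=\kappa_n$. Hence

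$$
\sqrt n\,D_n^{(2)}\le\frac{\sqrt n\,(\ell+\psi_{\mathrm E}(\gamma_1))}{(n-1)\kappa_n}\to0.
$$

*The case $v>0$.* Averages of uniformly bounded scalar martingale differences tend to zero almost surely (Hall and Heyde, 1980, Theorem 2.18). Applied entrywise, this gives

$$
\overline X_k\to M,\qquad\frac1k\sum_{i=1}^k(X_i-M)^2\to V. \tag{12}
$$

Fix a sample path on which (12) holds, and let $v_k=\|\overline V_k\|$. This sequence does not depend on $n$. Since $\overline V_k=k^{-1}\sum_{i\le k}(X_i-M)^2-(\overline X_k-M)^2$, we have $v_k\to v$.

For $k\ge1$, $v_k=0$ holds exactly when $X_1=\dots=X_k$. It follows that $N<\infty$ and $\inf_{k\ge N}v_k>0$. For large $n$, the floor $5\ell/n^\beta$ is therefore inactive at all indices $N<i\le n$. Uniformly over these indices,

$$
\gamma_i=\sqrt{\frac{2\ell}{nv_{i-1}}},\qquad
\psi_{\mathrm E}(\gamma_i)=\frac{\gamma_i^2}2+O(\gamma_i^3)=\frac{\ell}{nv_{i-1}}+O(n^{-3/2}).
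$$

Boundedness and (12) give $Y_i^2/v_{i-1}-(X_i-M)^2/v\to0$ as $i\to\infty$. Taking Cesàro means, we obtain

$$
\frac1{\sqrt n}\sum_{N<i\le n}\gamma_i\to\sqrt{\frac{2\ell}v},\qquad
\sum_{N<i\le n}\psi_{\mathrm E}(\gamma_i)Y_i^2\to\frac{\ell V}v. \tag{13}
$$

It remains to include the indices $i\le N$. They add at most $N/\sqrt n$ to the first expression in (13). For the second, note that $Y_i=0$ for $2\le i<N$, while $Y_N=X_N-X_1$ and $\gamma_N=\kappa_n$. Their contribution is therefore

$$
\psi_{\mathrm E}(\gamma_1)X_1^2+\psi_{\mathrm E}(\kappa_n)(X_N-X_1)^2.
$$

With $\kappa=\lim_n\kappa_n$, we conclude that

$$
\sqrt n\,D_n^{(2)}\to\sqrt{\frac v{2\ell}}\left[\ell+\lambda_{\max}\Big(\frac{\ell V}v+\psi_{\mathrm E}(\kappa)(X_N-X_1)^2\Big)\right].
$$

If $\beta<1$, then $\kappa=0$ and the limit is $\sqrt{2\ell v}$, which completes part 2. If $\beta=1$, then $\kappa=\sqrt{2/5}$, which gives part 3. ∎
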